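# Logarithmically Many Experiments Identify All Causal Effects When Only the Response Is Observable

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter can often manipulate many variables but measure only the outcome. Wang et al. (2020) showed that the causal effects of $p$ variables on a response can then be identified by at most $p$ single-variable interventions. We ask what joint interventions achieve in this setting. They are not obviously helpful, since an intervention near the response can hide every intervention behind it. We prove that, for generic models without latent variables, $\lceil\log_2(p+1)\rceil+2$ adaptive experiments suffice on every essential graph. In the worst case, this is within two of the number needed when all variables are observed. Under any limit on experiment size, the two worst-case costs are exactly equal for graphs without v-structures, and agree up to a constant factor in general. Observing only the response does cost adaptivity, and we determine the exact trade-off between rounds and experiments for graphs without v-structures.

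## 1. Introduction

Choosing an action requires knowing how each available variable affects an outcome. Observational data usually determine the causal graph only up to Markov equivalence, so experiments are needed. Setting variables in an experiment can be easier than measuring them. A laboratory may perturb dozens of genes in one culture and record nothing but its growth rate.

Wang et al. (2020) formalized this situation. The observational distribution of $X_1,\dots,X_p,Y$ is known, but an experiment reveals only the distribution of the response $Y$. Their algorithm ACI manipulates one variable at a time and uses up to $p$ experiments. When all variables are measured, manipulating several at once reduces the cost to about $\log_2p$ (Eberhardt et al., 2005). *Does this exponential saving survive when only $Y$ is measured?*

The classical designs do not carry over. On the skeleton $X_1-\cdots-X_p-Y$, intervening on every second variable orients all edges under full observation. The response, however, reveals only whether the manipulated variable nearest to $Y$ is an ancestor of $Y$. An experiment must cut many edges to be informative, yet leave paths open for the information to reach $Y$. The directions of those paths are the very thing that is unknown.

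We show that the saving survives. With $n=p+1$, we make three contributions.

1. **Few experiments.** On every essential graph, $\lceil\log_2n\rceil+2$ experiments identify all causal effects on $Y$.
2. **Small experiments.** Suppose each experiment manipulates at most $k$ variables. Over graphs without v-structures, the worst-case cost is exactly the separating-system number that governs full observation. Over all graphs it is within a constant factor of that number.
3. **The cost in rounds.** Rounds of $q_1,\dots,q_r$ experiments suffice for all graphs without v-structures if and only if $\prod_j(q_j+1)\ge n$. Full observation, in contrast, attains its worst-case optimum in one round.

Sections 2 and 3 give the background. Section 4 constructs the experiments, Section 5 analyzes them, and Section 6 illustrates the bounds. Supporting proofs are in the appendices.

## 2. Related Works

The closest work is Wang et al. (2020), from which we take the setting and the notion of ancestor causal structure. Wang & Zhou (2021) extend the setting to latent variables. To our knowledge, no sublinear worst-case bound on the number of response-only experiments has been published for exact identification on general essential graphs. Causal bandits with unknown graphs (Lu et al., 2021) seek a best action rather than all effects.

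Under full observation, the logarithmic bound is due to Eberhardt et al. (2005), and Hauser & Bühlmann (2014) refine it to the logarithm of the clique number. Hyttinen et al. (2013) connect experiments of bounded size to the separating systems of Katona (1966). Shanmugam et al. (2015) show that deterministic adaptive strategies also need such systems on complete graphs. With randomization, $O(\log\log n)$ experiments suffice in expectation (Hu et al., 2014). Choo & Shiragur (2023) study limited rounds of adaptivity. These upper bounds rely on learning the direction of every edge cut by an experiment, which fails here. Our lower bounds adapt arguments of Shanmugam et al. and of Choo & Shiragur. Our main contribution is the upper bounds that meet them.

Guo & Perković (2021) characterize the distinct possible effects of a given intervention set in an equivalence class, and separate them by Gaussian examples. Proposition 1 combines a similar construction with the usual measure-zero argument (Meek, 1995). They do not study the choice of experiments.

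## 3. Preliminary

Let $V=\{X_1,\dots,X_p,Y\}$. There are no latent variables. We know the Markov equivalence class $\mathcal M$ of the causal DAG and the observational distribution $P$, which has a positive density. Every vertex is its own ancestor, and $\mathrm{An}_G$ denotes the set of ancestors of $Y$ in $G$.

The essential graph of $\mathcal M$ is a chain graph with chordal chain components. It directs all edges of v-structures, and it is undirected if there are no v-structures (Andersson et al., 1997). In particular:

> **(V)** If $a\to b\leftarrow c$ in some $G\in\mathcal M$, and $b,c$ lie in one chain component, then $a$ and $c$ are adjacent.

A vertex is *simplicial* if its neighbors form a clique. In a *perfect elimination ordering*, the later neighbors of each vertex form a clique. A chordal graph has such an ordering ending in any prescribed clique (Dirac, 1961).

Fix a value $x_i$ for each $X_i$. An *experiment* is a set $S\subseteq V\setminus\{Y\}$. Its *response* under $G$ is the distribution $P_G(Y\mid do(S=x_S))$ given by the truncated factorization. We count experiments and treat their responses as exact. Our lower bounds hold even if an experiment reveals its response at all values of $S$.

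The goal is to identify $P(Y\mid do(X_i))$ for every $i$. It suffices to find $\mathrm{An}_G$ and the DAG induced on it. This determines the *ancestor causal structure* of Wang et al. (2020), and also every joint effect on $Y$.

## 4. The Proposed Approach

Like ACI, our approach needs to exclude accidental coincidences between responses. We use the following condition for joint interventions.

**Definition 1 (Resolving).** An experiment $S$ *resolves* $G,G'\in\mathcal M$ if the skeleton has a path $\pi$ from some $s\in S$ to $Y$ such that

1. $s$ is the only vertex of $\pi$ in $S$;
2. $\pi$ has no collider in at least one of $G,G'$;
3. $s$ has a parent among the vertices of $\pi$ in exactly one of $G,G'$.

**Assumption 1 (Joint interventional faithfulness).** *If $S$ resolves $G,G'\in\mathcal M$, then their responses to $S$ differ.*

**Proposition 1.** *Consider linear Gaussian models with intercepts, or discrete models with fixed finite ranges of at least two real values. For every DAG, Assumption 1 holds for Lebesgue-almost all parameters. It does so even if each response is replaced by its mean.*

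The proof is in Appendix A. In these models, our algorithms therefore need only one number from each experiment. Assumption 1 is in force from now on.

Given $S$, call a vertex *audible* in $G$ if it has a directed path to $Y$ containing no vertex of $S$. Applying Definition 1 to a directed path gives:

> **(R)** Suppose $S$ does not resolve $G,G'$. If $s\in S$, $s\to t$ in $G$, and $t$ is audible in $G$, then $s\to t$ in $G'$.

### 4.1. Graph Decomposition

The DAGs consistent with the responses need not form an interventional equivalence class. We therefore define a decomposition for an arbitrary nonempty candidate set $\mathcal G\subseteq\mathcal M$.

**Definition 2 (Blocks and exits).** Let $W(\mathcal G)=\bigcup_{G\in\mathcal G}\mathrm{An}_G$. The *union graph* on $W(\mathcal G)$ has an arc $u\to v$ whenever some $G\in\mathcal G$ does. Its strongly connected components are the *blocks* of $\mathcal G$. A vertex is an *exit* if it is $Y$ or has an arc into another block. The blocks of $\mathcal M$ are the *initial blocks*.

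A directed path to $Y$ in any $G\in\mathcal G$ lies in $W(\mathcal G)$. Hence it reaches an exit before leaving its first block.

**Lemma 1.**

(a) *Each block lies in one chain component. If $\mathcal G'\subseteq\mathcal G$, each block of $\mathcal G'$ lies in a block of $\mathcal G$.*

(b) *Every block has an exit, and $Y$ is the only exit of its block.*

(c) *Suppose every block has an exit outside $S$. Then each exit $z\notin S$ has a directed path to $Y$ that belongs to all $G\in\mathcal G$, avoids $S$, and meets the block of $z$ only in $z$.*

(d) *If all blocks are singletons, all candidates have the same ancestor causal structure.*

By (c), all blocks can be examined in one experiment, provided that one exit of each is spared. Masking inside a block is harder to avoid, and we first isolate the blocks in which it can be controlled.

**Definition 3 (Narrow sets).** Let $C$ be an initial block with exit set $Z$. A set $L\subseteq C$ is *narrow* if some clique of $C$ meets every path from $L$ to $Z$ in the skeleton of $C$, including one-vertex paths. The class $\mathcal M$ is *narrow* if all its initial blocks are.

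Subsets of narrow sets are narrow. Every class without v-structures is narrow, since it has a single initial block whose only exit is $Y$.

**Lemma 2.** *The exits of a narrow block of any candidate set form a clique.*

Consequently, a narrow block has a *standard order*: the exits come first, and the earlier neighbors of each vertex form a clique. General blocks can be divided into narrow pieces.

**Lemma 3.** *Every initial block $C$, with exit set $Z$, has an integer labeling $\ell$ with two properties.*

(a) *Each nonempty level set of $\ell$, called a layer, is narrow.*

(b) *Suppose $s,t\in C$, $\ell(s)>\ell(t)$, and $s\to t$ in some $G\in\mathcal M$. Then $G$ has a directed path in $C$ from $t$ to $Z$, possibly of length zero, along which $\ell$ decreases.*

The three lemmas are proved in Appendix B. We fix the labeling $\ell$ before any experiment.

### 4.2. Structure Inference

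After an experiment, we discard the candidates whose response differs from the observed one. By Assumption 1, the experiment resolves no two survivors. The next proposition says when this splits the blocks along the boundary of the experiment, as full observation would.

**Definition 4 (Fronts).** A nonempty subset $T$ of a block $B$ is a *front* if either

1. $T=\{v\in B:\ell(v)\le j\}$ for some $j$, or
2. $B$ is narrow and $T$ is an initial segment of a standard order.

**Proposition 2.** *Every front contains an exit. Suppose $B\setminus S$ is a front for every block $B$ of $\mathcal G$. If $S$ resolves no pair in a nonempty set $\mathcal G'\subseteq\mathcal G$, then every block of $\mathcal G'$ is contained in $S$ or disjoint from $S$.*

The proof is in Appendix C.

To see why layers are needed, let $Y$ have two nonadjacent parents $z,z'$, both joined to a large clique $A$, with $z\to A\to z'$. Working outward from the exit $z$ suggests manipulating $z'$ and half of $A$. This reveals nothing about the order within $A$, although the spared vertices are connected to $Y$ in the skeleton.

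### 4.3. Intervention Variable Selection

Fix an integer $b\ge2$ and let $R=\lceil\log_bn\rceil+2$. An integer interval is *aligned* if it has the form $[jb^r,(j+1)b^r)$ with $j,r\ge0$.

We place the layers of each initial block as in the alphabetic codes of Gilbert & Moore (1959). In increasing order of $\ell$, give each layer $L$ the next available aligned interval $I(L)$ whose length is the least power of $b$ that is at least $|L|$. This length is less than $b|L|$, and fewer than $|I(L)|$ integers are skipped before $I(L)$. Since $2bn\le b^R$, all intervals lie in $[0,b^R)$.

**Algorithm 1: Identification by joint experiments**

Set $\mathcal G=\mathcal M$. For $r=R,R-1,\dots,1$:

1. Split each block $B$ into at most $b$ nonempty consecutive parts $B_0,B_1,\dots$ as follows.
   - If $B$ lies in one layer, cut a standard order into segments of size at most $b^{r-1}$.
   - Otherwise, group the vertices, in increasing order of $\ell$, by the aligned interval of length $b^{r-1}$ that contains the interval of their layer.
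2. For $j=1,\dots,b-1$, perform the experiment $S_j=\bigcup_B\bigcup_{i\ge j}B_i$.
3. Remove from $\mathcal G$ the DAGs that disagree with any response.

Return the ancestor causal structure of any remaining DAG.

The experiments in one iteration form a *round*: all are chosen before any of their responses is seen.

## 5. Theoretical Guarantee

We first prove that Algorithm 1 identifies the effects, and then study limits on experiment size and on rounds.

### 5.1. Causal Effect Identifiability

**Theorem 1.** *For every Markov equivalence class and every $b\ge2$, Algorithm 1 identifies the ancestor causal structure in $\lceil\log_bn\rceil+2$ rounds of at most $b-1$ experiments.*

*Proof.* We show that, with $r$ rounds left, each block $B$ satisfies one of two conditions:

- $B$ lies in one layer and $|B|\le b^r$;
- $B$ meets several layers, whose intervals all lie in one aligned interval of length $b^r$.

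This holds for $r=R$. Suppose it holds for some $r\ge1$. In the second case, the layer intervals are disjoint and aligned, so each lies in one of the $b$ aligned subintervals of length $b^{r-1}$. Step 1 is therefore well defined in both cases.

Every set $B\setminus S_j$ is a front. In particular $Y\notin S_j$, by Lemma 1(b). Applying Proposition 2 to each $S_j$ shows that every new block lies in a single part $B_i$. This preserves the invariant. Indeed, if a block of the second kind produces a block inside one layer $L$, the new block has at most $|I(L)|\le b^{r-1}$ vertices.

For $r=0$ the second condition is impossible, so all blocks are singletons. The true DAG is never discarded, and Lemma 1(d) completes the proof. □

**Corollary 1.** *On every essential graph, $\lceil\log_2(p+1)\rceil+2$ response-only experiments identify all single and joint causal effects on $Y$.*

### 5.2. Intervention Cost Analysis

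For $1\le k\le p$, let $\sigma(n,k)$ be the least $q$ for which there are $n$ distinct binary words of length $q$, at most $k$ of which have a one in any given position. This is the minimum size of an $(n,k)$-separating system. We have $\sigma(n,1)=p$, and $\sigma(n,k)=\lceil\log_2n\rceil$ for $k\ge n/2$. For $k<n/2$, Katona (1966) proved

$$\sigma(n,k)\ge\frac nk\cdot\frac{\log n}{\log(en/k)}.\tag{1}$$

**Theorem 2.** *Suppose each experiment manipulates at most $k$ variables.*

(a) *For every narrow class, $\sigma(n,k)$ response-only experiments suffice.*

(b) *For every class, $O(\sigma(n,k))$ response-only experiments suffice, with an absolute constant.*

(c) *On the complete graph, every deterministic strategy needs $\sigma(n,k)$ experiments in the worst case, even if it observes all variables.*

*Proof.* (a) Among the sets of words witnessing $\sigma(n,k)$, choose one with the fewest ones in total. It is closed under changing a one to a zero, since otherwise that change would improve it. Let $N(\alpha)$ count its words with prefix $\alpha$. Then $N(\alpha0)\ge N(\alpha1)$.

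After $j$ experiments, each non-singleton block will carry a label $\alpha\in\{0,1\}^j$. The blocks labeled $\alpha$ will contain at most $N(\alpha)$ vertices in total. Initially all labels are empty.

Suppose $c$ blocks have label $\alpha$ and contain $m$ vertices. Then

$$c\le m/2\le N(\alpha)/2\le N(\alpha0).$$

We can thus choose a nonempty initial segment of a standard order in each of them, with total size $\min\{m,N(\alpha0)\}$. At most $N(\alpha1)$ vertices remain. Manipulate the remaining vertices for all labels at once. This experiment has size at most $\sum_\alpha N(\alpha1)\le k$.

By Proposition 2, each new block was wholly spared or wholly manipulated. Append $0$ or $1$ to its label accordingly, which preserves the invariant. After $\sigma(n,k)$ experiments every $N(\alpha)$ is at most one, so all blocks are singletons.

(b) Run Algorithm 1 with $b=\lceil p/k\rceil+1$, changing Step 2 as follows. For each $i\ge1$, divide $\bigcup_BB_i$ into as few sets of size at most $k$ as possible, and perform these experiments instead. A round then has at most $b-1+p/k\le2\lceil p/k\rceil$ experiments.

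Each $S_j$ is a union of these smaller sets. If $S_j$ resolves a pair through $s$ and $\pi$, so does the smaller set containing $s$. Hence no $S_j$ resolves two survivors, and the proof of Theorem 1 still applies. The total cost is at most

$$2\lceil p/k\rceil\big(\lceil\log_bn\rceil+2\big).$$

For $k<n/2$, this is $O(\sigma(n,k))$ by (1) and $b\ge n/k$. For $k\ge n/2$, it is $O(\log n)$.

(c) We adapt the adversary argument of Shanmugam et al. (2015). Maintain an ordered partition of $V$, initially with one part. Given $S$, replace each part $A$ by $A\cap S$ followed by $A\setminus S$, omitting empty sets. All total orders compatible with the new partition give the same interventional density, namely the product of $P(A\mid\text{earlier parts})$ over the parts outside $S$. Answer with this density. Note that $Y$ stays in the last part.

Suppose two variables $u\ne Y$ and $v$ share a part at the end. Choose a compatible order in which $u$ immediately precedes $v$ and $Y$ is last. Swapping $u$ and $v$ gives another compatible order. By (R), $\{u\}$ resolves these two DAGs, so the effect of $u$ is not identified. A successful strategy must therefore give the $n$ variables distinct membership words. □

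Thus, for deterministic strategies on graphs without v-structures, measuring the other $p$ variables saves no experiment in the worst case. It does save rounds.

**Theorem 3.** *Allow experiments of any size, with at most $q_j$ experiments in round $j$, for $j=1,\dots,r$.*

(a) *If $\prod_j(q_j+1)\ge n$, all effects can be identified in every narrow class.*

(b) *On the essential graph $X_1-\cdots-X_p-Y$, every strategy, even a randomized one, succeeds with probability at most $\prod_j(q_j+1)/n$ on some DAG.*

*Proof.* (a) In round $j$, cut a standard order of each block into at most $q_j+1$ segments of size at most $\prod_{i>j}(q_i+1)$. Perform the nested experiments of Step 2. By Proposition 2, each new block lies in one segment, so all blocks end as singletons.

(b) Write $X_n=Y$. The class consists of $G_1,\dots,G_n$, where $G_a$ is directed away from $X_a$. For $a<a'$, the experiment $\{X_a\}$ resolves $G_a,G_{a'}$. Identifying the effects therefore requires identifying $a$.

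Let $i$ be the largest index in a nonempty experiment. Its response is $P(Y\mid X_i=x_i)$ if $a\le i$, and $P(Y)$ otherwise. So a joint experiment makes only one comparison, and the path counting of Choo & Shiragur (2023) for single interventions applies. Round $j$ has at most $q_j+1$ outcomes, and a deterministic strategy succeeds on at most $\prod_j(q_j+1)$ DAGs. Averaging over a uniform $a$ and the strategy's randomness proves the claim. □

By the inequality of arithmetic and geometric means, an $r$-round schedule needs at least $r(n^{1/r}-1)$ experiments in the worst case. In particular, using $O(\log n)$ experiments requires $\Omega(\log n)$ rounds. Success probability $1/2$ requires $\log_2n-1$ experiments, so the $O(\log\log n)$ bound of Hu et al. (2014) has no response-only analogue.

## 6. Illustration

Table 1 evaluates Theorems 2 and 3 for $p=1023$. The entries are exact values, not simulation results. The first row is the regime of ACI. The improvement comes from joint interventions, since Theorem 2(c) shows that the bound $p$ is optimal for deterministic single-variable strategies.

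*Table 1. Worst-case number of experiments for deterministic strategies, over graphs without v-structures.*

| Restriction | All variables observed | Only $Y$ observed |
|---|---|---|
| One variable per experiment | 1023 | 1023 |
| One round | 10 | 1023 |
| Two rounds | 10 | 62 |
| Five rounds | 10 | 15 |
| None | 10 | 10 |

With v-structures allowed, the last entry lies between 10 and 12.

## 7. Conclusion

Observing only the response costs at most two additional experiments in the worst case, provided that the experiments are chosen sequentially. We do not know whether these two are ever needed.

Our results count experiments with exact responses. They do not bound sample sizes, which depend on the gaps between possible responses. Inference by enumerating candidates may also take exponential time. Controlling these two costs is left open.

## Appendix A. Proof of Proposition 1

Fix $S,G,G',s,\pi$ as in Definition 1. The difference between the two response means is a rational function of the model parameters. There are finitely many choices of $S,G,G'$, so it suffices to show that this function is not identically zero.

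Choose a positive distribution $Q$ under which the variables on $\pi$ form a Markov chain in path order, with

$$\mathbb E_Q[Y\mid s=x_s]\ne\mathbb E_Q[Y].$$

Let the other variables be independent of the chain and of each other. In the Gaussian case, use nonzero correlations and give $s$ a mean different from $x_s$. In the discrete case, let one fair coin choose between two values of every variable on $\pi$, including $x_s$ for $s$. Then perturb the initial and transition probabilities to make them positive.

The path $\pi$ has no collider in one of $G,G'$. Hence $Q$ factorizes according to that DAG, and so according to every $F\in\mathcal M$. By independence, the response of $F$ under $Q$ equals the response to intervening on $s$ in the subgraph induced by the vertices of $\pi$. Let $U$ be the set of parents of $s$ in that subgraph.

- If $U=\emptyset$, the response is $Q(Y\mid s=x_s)$.
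- If $Y\in U$, the response is $Q(Y)$.
- Otherwise, $U$ separates $s$ from $Y$ in the chain. Adjusting for parents gives $\int Q(Y\mid x_s,u)\,dQ(u)=Q(Y)$.

Exactly one of $G,G'$ falls under the first case, so their response means differ at $Q$. □

## Appendix B. Proofs for Graph Decomposition

**Proof of Lemma 1.** (a) A directed cycle of the union graph meeting two chain components would give a partially directed cycle in the essential graph. For the second claim, the union graph of $\mathcal G'$ is a subgraph of that of $\mathcal G$.

(b) Every vertex of the union graph reaches $Y$. So each block without $Y$ has an outgoing arc, and the block of $Y$ has none.

(c) All candidates agree on edges between blocks. We claim that if $u\in W(\mathcal G)\setminus B$ has an arc into a block $B$, then it has an arc to every vertex of $B$.

Suppose $u\to v$ and $c\to v$ are arcs with $c,v\in B$. Apply (V) in a candidate containing $c\to v$. It shows that $u$ and $c$ are adjacent. The direction is $u\to c$, since $c\to u\to v$ would put $u$ in $B$. Every vertex of $B$ reaches $v$ within $B$, so the claim follows.

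An exit other than $Y$ therefore has an arc to an exit outside $S$ in another block. Repeat this step. The blocks are ordered acyclically, so the path revisits no block and ends at $Y$.

(d) By (b), every vertex of $W(\mathcal G)$ is an exit. By (c) with $S=\emptyset$, every candidate has $\mathrm{An}_G=W(\mathcal G)$. The candidates agree on all edges in this set. □

**Proof of Lemma 2.** Let $B$ be a narrow block of $\mathcal G$ inside the initial block $C$, and let $K$ be a clique as in Definition 3. Suppose $B$ has nonadjacent exits $z,z'$. Fix $G\in\mathcal G$ and take the paths from $z$ and $z'$ given by Lemma 1(c) with $S=\emptyset$.

Each path reaches an exit of $C$ before leaving $C$, so it has an initial segment in $C$ ending in $K$. Joining the two segments through $K$ gives a walk from $z$ to $z'$. Its other vertices lie in $W(\mathcal G)\setminus B$ and are descendants of $B$. None of them is a parent of $z$ or $z'$, since it would then belong to $B$.

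A shortest path from $z$ to $z'$ on the vertices of this walk is induced. Both of its end edges point toward its interior. It therefore has a collider with nonadjacent parents, contradicting (V). □

**Proof of Lemma 3.** Starting from the skeleton of $C$, repeatedly delete a simplicial vertex outside $Z$ until none exists. Call the remaining chordal graph $H$.

An induced path of $C$ between vertices of $H$ lies in $H$, since the first of its interior vertices to be deleted would not have been simplicial. Hence, for each component $D$ of $C\setminus H$, the set $\partial D$ of its neighbors in $H$ is a clique. It is nonempty because $C$ is connected.

Let $v_1,\dots,v_h$ be a perfect elimination ordering of $H$. Let $K_i$ be the clique consisting of $v_i$ and its later neighbors in $H$. Define $\ell$ as follows.

- Give the vertices of $Z$ distinct labels that are at most zero.
- For $v\in H\setminus Z$, let $\ell(v)$ be the least $i$ such that $v_i$ is adjacent to $v$.
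- On a component $D$ of $C\setminus H$, let $\ell$ be the least $i$ such that $v_i\in\partial D$.

A vertex of $H\setminus Z$ is not simplicial in $H$, so it has an earlier neighbor. Thus, for every $i$,

$$\ell(v_i)<i,\qquad \ell(u)\le i\ \text{ for every neighbor }u\text{ of }v_i\text{ in }C.\tag{2}$$

(a) Layers with nonpositive labels are singletons, and so are narrow. For $i\ge1$, each vertex of $H$ with label $i$ lies in $K_i$. Each component $D$ with label $i$ has $\partial D\subseteq K_i$. Since $Z\subseteq H$, the clique $K_i$ meets every path from this layer to $Z$.

(b) If $t$ lies in a component $D$ with label $i$, its neighbors in $C$ lie in $D\cup K_i$. By (2), they have labels at most $i$. So the hypothesis forces $t\in H$.

We use induction on $\ell(t)$. If $t\in Z$, there is nothing to prove. Otherwise let $i=\ell(t)$. By (2), $s$ is neither equal nor adjacent to $v_i$. Since $s\to t$, (V) forces $t\to v_i$. As $\ell(v_i)<\ell(t)$, the induction hypothesis applies to this arc and completes the path. □

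## Appendix C. Proof of Proposition 2

We first prove a form of the chain graph property of interventional essential graphs (Hauser & Bühlmann, 2012).

**Lemma 4.** *A block $B'$ of $\mathcal G'$ cannot be partitioned into nonempty sets $T_1,T_2$ such that all DAGs in $\mathcal G'$ agree on the edges between them.*

*Proof.* Suppose it can, and work in the subgraphs induced by $B'$. Fix $G\in\mathcal G'$ and assume that $T_1$ contains a source of $G$. Let $A$ be the set of vertices with no ancestor in $T_2$ in $G$. It is a nonempty subset of $T_1$ and is closed under taking parents in $G$.

By strong connectivity, some $G'\in\mathcal G'$ has an arc $u\to a$ with $u\notin A$ and $a\in A$. In $G$ this edge is $a\to u$, so $u\in T_1$. Take a shortest directed path $t_0\to\cdots\to t_m=u$ in $G$ starting in $T_2$. It is induced, it avoids $A$, and $t_1\in T_1$.

Applying (V) backward along the path, and using the closure of $A$, gives $a\to t_i$ in $G$ for every $i$. The arcs $a\to t_0\to t_1$ cross the partition, so they belong to $G'$. Then (V) forces $t_1\to\cdots\to t_m$ in $G'$. Together with $u\to a$, this is a directed cycle. □

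Now fix a block $B$ of $\mathcal G$ and a front $T$. We begin by showing that $T$ contains an exit.

A front of the second kind starts with one. For a front of the first kind, suppose $s\to t$ in some $G\in\mathcal G$, with $s\in B\setminus T$ and $t\in T$. Lemma 3(b) gives a directed path with decreasing labels from $t$ to an exit of the initial block. Extend it to $Y$ by Lemma 1(c) for $\mathcal M$. The extension has no further vertex in the initial block. The part of the resulting path inside $B$ therefore lies in $T$ and ends at an exit of $B$. We have shown:

> **(L)** If $T$ is of the first kind, $s\in B\setminus T$, $t\in T$, and $s\to t$ in $G\in\mathcal G$, then $G$ has a directed path in $T$ from $t$ to an exit of $B$.

If $T\ne B$, strong connectivity supplies such an arc, so $T$ contains an exit. If $T=B$, use Lemma 1(b).

It follows that Lemma 1(c) applies to $S$: every exit outside $S$ is audible in every candidate. Let $T=B\setminus S$, and take adjacent vertices $s\in B\cap S$ and $t\in T$, both in $W(\mathcal G')$. By Lemmas 1(a) and 4, it suffices to show that all DAGs in $\mathcal G'$ orient this edge alike.

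**Case 1: $T$ is of the first kind, or consists only of exits.** If some $G\in\mathcal G'$ has $s\to t$, then $t$ is audible in $G$, either by (L) or because it is an exit. By (R), every DAG in $\mathcal G'$ has $s\to t$.

**Case 2: $T$ is an initial segment of a standard order and contains all exits of $B$.** Every induced path in $B$ between vertices of $T$ stays in $T$. Otherwise its latest vertex would be interior and would have two nonadjacent earlier neighbors. We call this property *convexity*.

For $G\in\mathcal G'$, a vertex of $T\cap\mathrm{An}_G$ has a directed path in $B$ to an exit. A shortest such path is induced, so it lies in $T$. Hence every vertex of $T\cap\mathrm{An}_G$ is audible in $G$.

Suppose the DAGs in $\mathcal G'$ disagree on the edge, and choose $G_0\in\mathcal G'$ with $s\to t$. By (R), $t\notin\mathrm{An}_{G_0}$. Since $s,t\in W(\mathcal G')$, there are $G_1,G_2\in\mathcal G'$ with $t\in\mathrm{An}_{G_1}$ and $s\in\mathrm{An}_{G_2}$. By (R) again, $G_1$ has $t\to s$.

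In $G_2$, take an induced directed path in $B$ from $s$ to an exit. Let $w$ be its first vertex in $T$, and let $s'$ be the predecessor of $w$. By convexity, the path stays in $T$ from $w$ onward, so $w$ is audible in $G_2$. By (R), all DAGs in $\mathcal G'$ have $s'\to w$. By (V), they all contain the rest of this induced path. With Lemma 1(c), we obtain a directed path $\rho$ from $w$ to $Y$ that avoids $S$ and belongs to every DAG in $\mathcal G'$. Since $t\notin\mathrm{An}_{G_0}$, the vertex $t$ is not on $\rho$.

We now determine the edges among $s,t,w$.

1. The vertices $t,w$ are joined by a path with interior in $B\cap S$. By convexity, they are adjacent.
2. In $G_0$ we have $w\to t$, since $t\notin\mathrm{An}_{G_0}$. As also $s\to t$, (V) shows that $s,w$ are adjacent.
3. In $G_2$, acyclicity gives $s\to w$. By (R), this arc belongs to every DAG in $\mathcal G'$.
4. In $G_1$ we have $t\to s\to w$, and hence $t\to w$.

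Let $\pi$ be the path $s,t,w$ continued along $\rho$. It meets $S$ only in $s$. In $G_1$ it has no collider, and $t$ is a parent of $s$. In $G_0$ all its vertices are descendants of $s$, so none is a parent of $s$. Thus $S$ resolves $G_0$ and $G_1$, a contradiction. □
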